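\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DN}{\overline{\Delta}^{\mathrm{NOMA}}}
\newcommand{\DO}{\overline{\Delta}^{\mathrm{OMA}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Age of Information at Every Load:\\ How Much Rate Does NOMA Need to Match OMA?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maatouk, Assaad and Ephremides computed the average Age of Information (AoI) of two users under Non-Orthogonal and Orthogonal Multiple Access (NOMA and OMA), and found that NOMA can lose despite a higher spectral efficiency. We ask which rates rule this out in the $N$-user version of their model, with Poisson arrivals, exponential service and one preemptive buffer per user. If all users have interference-free rate $\mu$, we prove that NOMA is no worse than first-come-first-served OMA, for every user and all arrival rates, if and only if each of $n$ superposed users always receives rate at least $2\mu/(n+1)$. For two users we also find the exact condition with unequal service rates. Finally, for identical users, the same threshold makes NOMA no worse in total age than every causal OMA scheduler when $N=2$ or $N\ge10^4$, and the rate $4\mu/(n+3)$ does so for every $N$.
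\end{abstract}

\section{Introduction}
The Age of Information (AoI) is the time since the newest update held by a monitor was generated \cite{kaul}. When several sources share a channel, it depends on how they are multiplexed, and in Markovian models it can be computed with Stochastic Hybrid Systems (\textbf{SHS}) \cite{yates}. Moltafet et al.\ \cite{moltafet} gave closed forms for two sources that take turns and replace their own stale packets. Gamgam and Akar \cite{gamgam} gave an exact numerical method for a related model with any number of sources. Processor sharing was analyzed in \cite{gandarias}, in closed form for one source with a small buffer and numerically for two sources. On the scheduling side, maximum-age-first is optimal for synchronized arrivals and identical exponential service \cite{sun}. For independent arrivals in slotted time, lower bounds over all schedulers appear in \cite{jiang,kadota}. In particular, \cite{jiang} bounds the age per user by $(N+1)/2$ and by the mean interarrival time, and proves that round robin is asymptotically optimal.

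Non-Orthogonal Multiple Access (\textbf{NOMA}) serves several users at once, each more slowly than Orthogonal Multiple Access (\textbf{OMA}) would, but with a larger sum rate. The work closest to ours is that of Maatouk, Assaad and Ephremides \cite{maatouk}. Their main theorems express the two-user ages of NOMA and of First-Come-First-Served (\textbf{FCFS}) OMA through linear systems. Evaluating these, they showed that a $20\%$ gain in spectral efficiency can leave NOMA behind. Later papers optimize the switching between the two modes \cite{wang,qiao}, analyze particular slotted NOMA protocols \cite{ding,ysun}, or compare time and frequency division \cite{pan}. We know of no earlier condition on the rates that decides the comparison at all loads simultaneously, even for two users.

This paper gives such conditions. Theorem~\ref{th:noma} bounds the NOMA age of each of $N$ users from both sides, for monotone balanced rates. Our main result, Theorem~\ref{th:main}, characterizes the rates for which no user is ever worse off under NOMA than under FCFS OMA. It covers the whole two-user model of \cite{maatouk}, and any number of users with a common interference-free rate. In the latter case the critical sum-rate gain for $n$ superposed users is $2n/(n+1)$. Theorem~\ref{th:all} replaces FCFS by an arbitrary causal scheduler, for identical users. The same gain suffices when $N=2$ or $N\ge10^4$, and the gain $4n/(n+3)$ suffices for all $N$.

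The factor $2n/(n+1)$ is what one obtains by comparing the two schemes in saturation, as \cite{maatouk} does for $n=2$. The difficulty is to show that no other traffic pattern demands more. The same factor is the competitive ratio of processor sharing for a batch of $n$ jobs \cite{motwani}, and our question resembles speed augmentation \cite{kp}. We use neither of these results.

Section II sets up the model and Section III contains the theorems and their proofs. Section IV evaluates two examples, and Section V lists what remains open.

\section{NOMA System Model}
There are $N\ge2$ users. User $k$ generates packets as a Poisson process of rate $\lambda_k>0$, independently of the others. It stores one packet, and a new packet replaces the stored one, even during service. A user with a packet is \emph{backlogged}. Service times are exponential, with rate $\mu_k=1/m_k$ when user $k$ transmits alone. We consider three ways to share the channel.
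\begin{enumerate}
\item \emph{NOMA.} If $S$ is the set of backlogged users, each $k\in S$ is served at rate $\mu_k(S)>0$, where $\mu_k(\{k\})=\mu_k$. These rates are given by the physical layer and do not depend on the arrival rates.
\item \emph{Conventional OMA.} Backlogged users are served one at a time, in the order in which they became backlogged. Replacing a packet does not change this order.
\item \emph{Scheduled OMA.} A causal scheduler selects at most one user at each instant. It may preempt, randomize, and use the entire past, including the time stamps of undelivered packets.
\end{enumerate}
For $N=2$ the first two are the systems of \cite{maatouk}, where $\mu_k(\{1,2\})$ is written $\mu'_k$.

Let $U_k(t)$ be the time stamp of the newest packet of user $k$ at the monitor. The age is $\Delta_k(t)=t-U_k(t)$, and $\overline\Delta_k$ is its long-run average. Let $A_k(t)\le\Delta_k(t)$ be the time since the last arrival of user $k$. We start empty with $A_k(0)=\Delta_k(0)=0$. Since a scheduler need not be stationary, we measure it by
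\begin{equation}
J=\liminf_{T\to\infty}\frac1T\,\E\int_0^T\sum_{k=1}^N\Delta_k(t)\,dt. \label{eq:J}
\end{equation}

\section{Theoretical Analysis}
\subsection{Preliminaries}
The discrete state $q$ is the set of backlogged users under NOMA, and their ordered list under conventional OMA. It is a finite irreducible Markov chain with stationary law $\pi$. Fix a user $k$. Let $h(q)$ be the mean time to the next delivery of $k$ if a packet of $k$ arrives in state $q$. Let $\LL$ be the generator of the chain \emph{with the arrivals of $k$ switched off}, and define $\omega$ by
\begin{equation}
\omega(\lambda_kI-\LL)=\lambda_k\pi. \label{eq:omega}
\end{equation}
Thus $\omega$ is the law of this modified chain, started from $\pi$, at an independent exponential time of rate $\lambda_k$. The next lemma combines the area decomposition of \cite{kaul} with the SHS balance equations of \cite{yates}.

\begin{lemma}\label{lem:age}
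Under NOMA and conventional OMA, $\overline\Delta_k=1/\lambda_k+\sum_q\omega(q)h(q)$. Moreover, $\omega(q)\le\pi(q)$ whenever $k\in q$.
\end{lemma}
\begin{IEEEproof}
An arrival of $k$ at time $t$ adds $A_k(t-)$ to $\Delta_k-A_k$, and this amount stays until the next delivery of $k$. Poisson arrivals see time averages, so in steady state $\E[\Delta_k-A_k]=\lambda_k\E[A_kh(q)]$. Also $\E A_k=1/\lambda_k$. The vector $v(q)=\E[A_k;q]$ satisfies the balance equation $\pi+v\LL-\lambda_kv=0$, so $\lambda_kv=\omega$. For the last claim, couple the modified and the true chain. They agree until $k$ is first absent, and afterwards $k$ stays absent in the modified chain.
\end{IEEEproof}

NOMA rates $\mu$ \emph{dominate} rates $\tilde\mu$ if $\mu_j(S)\ge\tilde\mu_j(S')$ whenever $j\in S\subseteq S'$. Rates that dominate themselves are \emph{monotone}.

\begin{lemma}\label{lem:couple}
Let $\mu$ dominate $\tilde\mu$, let $S(0)\subseteq\tilde S(0)$, and let the first system receive a subset of the arrivals of the second. The systems can be coupled so that $S(t)\subseteq\tilde S(t)$ for all $t$. If their arrivals and initial conditions agree, then also $\Delta_j(t)\le\tilde\Delta_j(t)$ for all $j$ and $t$.
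\end{lemma}
\begin{IEEEproof}
Give user $j$ a unit-intensity Poisson process of points $(t,v)\in(0,\infty)^2$, shared by both systems. A backlogged user delivers at such a point if $v$ is at most its current rate. While the inclusion holds, a delivery of $j$ in the second system finds $j$ either delivering or already empty in the first. In both cases the first monitor then holds the newest packet of $j$. Both claims follow by induction over events.
\end{IEEEproof}

\subsection{NOMA Scenario}
Rates are \emph{balanced} if $\mu_j(S)=\Psi(S\setminus\{j\})/\Psi(S)$ for some positive function $\Psi$. Detailed balance then gives the classical reversible law $\pi(S)\propto\Psi(S)\prod_{j\in S}\lambda_j$ \cite{kelly}. For instance, $\mu_j(S)=\alpha_{|S|}\mu_j/|S|$ is balanced, and it is monotone if $\alpha_n/n$ is nonincreasing. Here $\alpha_2$ is the spectral efficiency factor of \cite{maatouk}.

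\begin{theorem}\label{th:noma}
For monotone balanced rates, any arrival rates and any user $k$, put $w(S)=1/\mu_k(S\cup\{k\})$. Then
\begin{equation}
\E_\pi[w(S)\mid k\notin S]\ \le\ \DN_k-\frac1{\lambda_k}\ \le\ \E_\pi[w(S)].
\end{equation}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:couple}, $h(S)=h(S\cup\{k\})$ is increasing in $S$. The system without user $k$ has stationary law $\pi^0=\pi(\cdot\mid k\notin S)$. Starting both systems empty, the same lemma shows that $\pi^0$ is stochastically smaller than $\pi$. Applying it over the exponential time that defines $\omega$ shows that $\omega$ lies stochastically between them. Hence $\E_{\pi^0}h\le\E_\omega h\le\E_\pi h$.

On $\mathcal B=\{S:k\in S\}$ we have $h/w-\LL'h=1$, where $\LL'$ generates the moves of the other users. The restriction of $\pi$ to $\mathcal B$ is reversible for $\LL'$, so summing against $\pi$ gives $\E_\pi[h/w;\mathcal B]=\pi(\mathcal B)$. Since $\pi(S\cup\{k\})=\lambda_kw(S)\pi(S)$ for $k\notin S$, this says that
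\[
\E_{\pi^0}h=\E_{\pi^0}w.
\]
Now sum against $\pi h$ instead. The Dirichlet form $-\E_\pi[h\LL'h;\mathcal B]$ is nonnegative, so by Cauchy--Schwarz
\[
\E_\pi[h;\mathcal B]\ \ge\ \E_\pi[h^2/w;\mathcal B]\ \ge\ \E_\pi[h;\mathcal B]^2/\E_\pi[w;\mathcal B].
\]
Thus $\E_\pi[h;\mathcal B]\le\E_\pi[w;\mathcal B]$, and therefore $\E_\pi h\le\E_\pi w$. Lemma~\ref{lem:age} finishes the proof.
\end{IEEEproof}

For $g\ge1$, let \emph{system $g$} be NOMA with the monotone balanced rates $g/(|S|+g-1)$. Let $p_j^{(g)}$ be the stationary probability that $j$ is backlogged in it. Here $w(S)=1+|S\setminus\{k\}|/g$. By Theorem~\ref{th:noma} and Lemma~\ref{lem:couple}, all rates $\mu_j(S)\ge g/(|S|+g-1)$, balanced or not, satisfy
\begin{equation}
\DN_k\le\frac1{\lambda_k}+1+\frac1g\sum_{j\ne k}p_j^{(g)}. \label{eq:upper}
\end{equation}

\subsection{Conventional OMA}
Say that NOMA is \emph{never worse} if $\DN_k\le\DO_k$ for every $k$ and all $(\lambda_1,\dots,\lambda_N)\in(0,\infty)^N$, where $\DO_k$ refers to conventional OMA. Define
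\[
R(S)=\frac{\big(\sum_{j\in S}m_j\big)^2+\sum_{j\in S}m_j^2}{2\sum_{j\in S}m_j}.
\]

\begin{theorem}\label{th:main}
If NOMA is never worse, then $\mu_k(S)\ge1/R(S)$ for all $S$ and $k\in S$. The converse holds in the following two cases.
\begin{enumerate}
\item[(a)] For any $N$ and $\mu_1=\dots=\mu_N=\mu$, NOMA is never worse if and only if
\[
\mu_k(S)\ge\frac{2\mu}{|S|+1}\qquad\text{for all $S$ and }k\in S.
\]
\item[(b)] For $N=2$ and any $\mu_1,\mu_2$, NOMA is never worse if and only if
\[
\min(\mu'_1,\mu'_2)\ge\frac{\mu_1\mu_2(\mu_1+\mu_2)}{\mu_1^2+\mu_1\mu_2+\mu_2^2}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Necessity.} Fix $k\in S$ and let $\lambda_j\to0$ for $j\notin S$. The linear systems for $\pi$, $\omega$ and $h$ remain uniquely solvable in the limit, so the age of $k$ tends to its age in the network $S$. In that network, let all arrival rates equal $\lambda\to\infty$. With probability $1-O(1/\lambda)$, all users are backlogged and no delivery occurs during the exponential time that defines $\omega$. Hence $\omega-\pi\to0$, while $h$ stays bounded.

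Under NOMA, $h(S)\to1/\mu_k(S)$, so the age tends to $1/\mu_k(S)$. Under OMA, every limit point of $\pi$ is stationary for the chain that moves the served user to the end of the list. Within each cyclic order, user $i$ is therefore in service with probability $m_i/\sum_{j\in S}m_j$. Numbering the cycle so that $k$ is last, the mean of $h$ is $\sum_{i\le j}m_im_j/\sum_jm_j=R(S)$. So if $1/\mu_k(S)>R(S)$, NOMA is strictly worse for $k$ at some positive arrival rates. The thresholds in (a) and (b) are the values of $1/R(S)$.

\emph{Sufficiency in (a).} Scale time so that $\mu=1$. Under OMA,
\[
\pi(j_1,\dots,j_n)\propto\lambda_{j_1}\cdots\lambda_{j_n}.
\]
Indeed, for each list the inflow by an arrival equals the outflow by service, and the inflow by service equals the outflow by arrivals. The backlogged set thus has the same law as in system $1$. Lemma~\ref{lem:couple} gives $p_j^{(2)}\le p_j^{(1)}$, so by \eqref{eq:upper} it suffices to prove
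\begin{equation}
\DO_k\ge\frac1{\lambda_k}+1+\frac12\sum_{j\ne k}p_j^{(1)}. \label{eq:fcfs}
\end{equation}

\emph{Step 1: the OMA age.} Write $\lambda=\lambda_k$ and $\beta=1/(1+\lambda)$. On lists containing $k$, the equations \eqref{eq:omega} form a closed nonsingular system. Substituting $\omega(q)=c_b\pi(q)$, where $b$ is the number of users behind $k$, reduces it to $(1+\lambda)c_b-c_{b-1}=\lambda$ with $c_{-1}=0$. Hence
\[
\omega(q)=(1-\beta^{b+1})\pi(q)\qquad(k\in q).
\]
A list $q$ without $k$ receives the inflow $\omega(k,q)=\lambda(1-\beta^{|q|+1})\pi(q)$ from the list headed by $k$. Let $\LL_0$ be the generator of the network without $k$. On such lists, $\omega$ is therefore the image of the measure $(2-\beta^{|q|+1})\pi(q)$ under the Markov kernel $\lambda(\lambda I-\LL_0)^{-1}$. This kernel preserves $\pi^0=\pi(\cdot\mid k\notin q)$.

Let $n$ be the length of a list drawn from $\pi^0$, and $n'$ its length after one step of the kernel. They have the same law, with mean $\nu$ say. Put $\iota=\pi(k\notin q)$ and $G=\E\sum_{i=1}^n\beta^i$. Note that $h-1$ is the number of users ahead of $k$, and that
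\[
\lambda\sum_{b=0}^n(1-\beta^{b+1})(n-b)=\lambda\frac{n(n+1)}2-n+\sum_{i=1}^n\beta^i .
\]
Lemma~\ref{lem:age} and the product form now give
\begin{align}
\DO_k-\frac1\lambda-1&=\iota\Big(\frac\lambda2\E[n(n+1)]+\nu+G-\E[\beta^{n+1}n']\Big),\label{eq:omaexact}\\
\sum_{j\ne k}p_j^{(1)}&=\iota\big(\lambda\E[n(n+1)]+\nu\big).\nonumber
\end{align}
So \eqref{eq:fcfs} is equivalent to
\begin{equation}
\E[\beta^{n+1}n']\le G+\nu/2. \label{eq:key}
\end{equation}

\emph{Step 2: proof of \eqref{eq:key}.} We have $\PP(n=i)\propto i!\,\mathsf e_i$, where $\mathsf e_i$ is the $i$th elementary symmetric polynomial in $(\lambda_j)_{j\ne k}$. Newton's inequalities \cite{hlp} imply $\mathsf e_i^2\ge(1+1/i)\mathsf e_{i-1}\mathsf e_{i+1}$, so this law is log-concave. Consequently $n-i$, given $n\ge i$, is stochastically smaller than $n$. For $u_i=\E(n-i)^+$ and $i\ge1$ this yields
\begin{equation}
u_i\le\nu\PP(n\ge i)=\nu(u_{i-1}-u_i),\qquad\text{hence}\qquad u_i\le\nu\Big(\frac{\nu}{1+\nu}\Big)^i. \label{eq:nbue}
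\end{equation}
Summing $G=\sum_{i\ge1}\beta^i(u_{i-1}-u_i)$ by parts,
\[
G=\beta\nu-(1-\beta)\sum_{i\ge1}\beta^iu_i\ \ge\ \beta\nu-(1-\beta)\nu G=\nu\,\E\beta^{n+1}.
\]
In particular $G\ge\beta\nu/(1+\nu)$. If $\nu\le1$, then $\E[\beta^{n+1}n']\le\beta\nu\le G+\nu/2$. If $\nu>1$, we use
\[
\E[\beta^{n+1}n']\le\nu\,\E\beta^{n+1}+\E(n'-\nu)^+\le G+\E(n-\nu)^+ .
\]
Let $i=\lfloor\nu\rfloor$. Interpolating between $u_i$ and $u_{i+1}$, and using \eqref{eq:nbue} and Bernoulli's inequality,
\[
\E(n-\nu)^+\le\nu\Big(\frac\nu{1+\nu}\Big)^i\frac{1+i}{1+\nu}\le\frac{\nu^2(1+i)}{(\nu+i)(1+\nu)}\le\frac\nu2 .
\]
The last step is equivalent to $(\nu-1)(\nu-i)\ge0$. This proves \eqref{eq:key}.

\emph{Sufficiency in (b).} By symmetry take $k=1$. Put $M=m_1+m_2$ and $R=R(\{1,2\})=m_1+m_2^2/M$, so that $R\ge\max(m_1,m_2)$. By Lemma~\ref{lem:couple} we may assume $\mu'_1=\mu'_2=1/R$. Then
\[
2h(\{1,2\})=R+h(\{1\}),\qquad(\mu_1+\lambda_2)h(\{1\})=1+\lambda_2h(\{1,2\}).
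\]
With $P=\omega(2\in S)$, Lemma~\ref{lem:age} gives
\begin{equation}
\DN_1=\frac1{\lambda_1}+m_1+\frac{m_2^2}{M}\cdot\frac{\lambda_2m_1+P}{2+\lambda_2m_1}. \label{eq:two}
\end{equation}
Let $\xi=\lambda_2M/(1+\lambda_2M)$. User 2 is always served at rate at least $1/R\ge1/M$, so $P\le\pi(2\in S)\le\xi$. Also $\lambda_2m_1\le\xi(1+\lambda_2m_1)$. The last fraction in \eqref{eq:two} is therefore at most $\xi$.

Under OMA, let $\mathcal I$ be the set of states where user 2 is empty and $\mathcal V$ the set where it is in service. Then $\DO_1=1/\lambda_1+m_1+m_2\,\omega(\mathcal V)$. Summing \eqref{eq:omega} over $\mathcal I$ and using $\lambda_2\pi(\mathcal I)=\mu_2\pi(\mathcal V)$ gives
\[
(\lambda_1+\lambda_2)\big(\omega(\mathcal I)-\pi(\mathcal I)\big)=\mu_2\big(\omega(\mathcal V)-\pi(\mathcal V)\big).
\]
These two differences have the same sign. Their sum is nonnegative, because the only remaining state is the list $(1,2)$, where $\omega\le\pi$. Hence $\omega(\mathcal V)\ge\pi(\mathcal V)$. In each of its cycles, user 2 is empty for a mean time $1/\lambda_2$, waits for a mean time at most $m_1$, and is served for a mean time $m_2$. So $\pi(\mathcal V)\ge m_2\xi/M$, and comparison with \eqref{eq:two} completes the proof.
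\end{IEEEproof}

\subsection{Scheduled OMA}
We now take identical users, $\lambda_k=\lambda$ and $\mu_k=\mu$, and scale time so that $\mu=1$ in the proofs. Our basic lower bound comes from a transitory queue \cite{honnappa,bet,boxma}. In it, $N$ customers arrive once each, at independent exponential times of rate $\lambda$, to an empty FCFS queue with exponential service of rate $1$. Let $Q$ be the number of customers that a uniformly chosen customer finds on arrival, and put
\[
x=\E Q,\qquad p_0=\PP(Q=0),\qquad K=\frac{N-1}2,\qquad s=K\lambda .
\]

\begin{lemma}\label{lem:trans}
Every scheduler has $J/N\ge1/\lambda+1+x$. Moreover:
\begin{enumerate}
\item[(i)] $1-p_0=s-\lambda x$;
\item[(ii)] $p_0\ge e^{-2s}$;
\item[(iii)] $x\ge s/(1-s)$ if $s\le5/6$ and $K\ge540$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Realize the service by a rate-one Poisson process of \emph{ticks}. At a tick, the selected user delivers its packet if it has one. Fix $u>0$ and feed a transitory queue, served at the same ticks, with the first arrival of each user after $u$. The number of users with $U_k(t)\ge u$ grows by at most one per tick and never exceeds the number of these arrivals. It is therefore at most the number $D(t-u)$ of departures from that queue. Since $\Delta_k(t)=\int_0^t\mathbf 1\{U_k(t)<u\}\,du$,
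\[
\E\sum_k\Delta_k(t)\ge\int_0^t\E[N-D(v)]\,dv .
\]
The right side tends to the sum of the mean departure times, which is $N(1/\lambda+1+x)$.

Let $Q_m$ be the number found by the $m$th customer counted from the last, so that $Q_N=0$. For $m<N$, the queue falls from $Q_{m+1}+1$ to $Q_m$ during an exponential time of rate $m\lambda$. With $\nabla f(i)=f(i)-f((i-1)^+)$, Dynkin's formula gives
\begin{equation}
\E\nabla f(Q_m)=m\lambda\big(\E f(Q_{m+1}+1)-\E f(Q_m)\big),\qquad1\le m<N. \label{eq:lind}
\end{equation}
Taking $f(i)=i$ and summing over $m$ proves (i).

For (ii), take $f(i)=\beta^i$ with $\beta=1/(1+\lambda)$. Then \eqref{eq:lind} reads
\[
\PP(Q_m=0)=m\beta\,\E\beta^{Q_{m+1}}-(m-1)\E\beta^{Q_m}.
\]
Multiplying by $\beta^m$ and telescoping gives $\sum_{m=1}^N\beta^m\PP(Q_m=0)=N\beta^N$, an identity of the kind used for epidemic final sizes \cite{whittle}. Hence $p_0\ge\beta^{N-1}\ge e^{-2s}$.

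For (iii), write $(m)_j$ for the falling factorial and set
\[
Y_j=\frac{\lambda^{j-1}}N\sum_{m=1}^N(m-1)_{j-1}\,\E\min(Q_m,6-j),\qquad1\le j\le6 .
\]
Then $Y_1\le x$ and $Y_6=0$. For $j\le5$ take $f(i)=\sum_{l=1}^i\min(l,6-j)$, so that $f(i+1)=f(i)+1+\min(i,5-j)$. Multiply \eqref{eq:lind} by $\lambda^{j-1}(m-1)_{j-1}/N$ and sum by parts:
\[
Y_j=\frac{\lambda^j(N-1)_j}{j+1}+Y_{j+1}-\frac{j\lambda^j}N\sum_m(m-1)_{j-1}\E f(Q_m).
\]
The subtracted term is at most $j(6-j)(2s)^{j-1}\lambda x$, and $\sum_{j=1}^5j(6-j)(2s)^{j-1}<120$ for $s\le5/6$. Also $(N-1)_j\ge(N-1)^j(1-5/K)$ for $2\le j\le5$, and $\sum_{j=2}^52^j/(j+1)<12$. Adding the five equations gives
\[
x\Big(1+\frac{120s}K\Big)\ge\sum_{j=1}^5\frac{(2s)^j}{j+1}-\frac{60s^2}K .
\]
Now
\[
(1-s)\sum_{j=1}^5\frac{(2s)^j}{j+1}=s+\frac{s^2}3+s^6\Big(\frac2{3s^3}+\frac6{5s^2}+\frac{32}{15s}-\frac{16}3\Big),
\]
and the last bracket is at least $5.44-16/3>0$. Thus $(1-s)x(1+120s/K)\ge s(1+s/3-60s/K)$, which gives (iii) for $K\ge540$.
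\end{IEEEproof}

\begin{theorem}\label{th:all}
Let $\lambda_k=\lambda$ and $\mu_k=\mu$ for all $k$. Suppose that either
\begin{enumerate}
\item[(a)] $\mu_k(S)\ge4\mu/(|S|+3)$ for all $S$ and $k\in S$; or
\item[(b)] $\mu_k(S)\ge2\mu/(|S|+1)$ for all $S$ and $k\in S$, and $N=2$ or $N\ge10^4$.
\end{enumerate}
Then $\sum_k\DN_k\le J$ for every $\lambda>0$ and every causal OMA scheduler. Conversely, for any $N$, this conclusion fails if $\mu_k(\{1,\dots,N\})<2\mu/(N+1)$ for all $k$.
\end{theorem}
\begin{IEEEproof}
The converse follows from the limit $\lambda\to\infty$ in the proof of Theorem~\ref{th:main}. For the rest, put $g=4$ in case (a) and $g=2$ in case (b). By Lemma~\ref{lem:couple} it suffices to treat system $g$.

\emph{Step 1: a fixed-point bound, and case (a).} Let $p=p_j^{(g)}$ and $y=(N-1)p/g$. By \eqref{eq:upper}, $\DN_k\le1/\lambda+1+y$. Detailed balance and Theorem~\ref{th:noma} give
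\[
p=\lambda(1-p)\E_\pi[w\mid k\notin S]\le\lambda(1-p)(1+y).
\]
Hence
\begin{equation}
y\le\frac2g\Phi(y),\qquad\text{where}\quad\Phi(v)=\frac{K\lambda(1+v)}{1+\lambda(1+v)}. \label{eq:fix}
\end{equation}
Since $\Phi(v)/v$ is strictly decreasing, $x\ge(2/g)\Phi(x)$ implies $y\le x$, and then Lemma~\ref{lem:trans} gives the conclusion.

Let $\Gamma=\E[Q\mid Q\ge1]=x/(1-p_0)$. By Lemma~\ref{lem:trans}(i), $x=K\lambda\Gamma/(1+\lambda\Gamma)$. As $\Gamma\ge\max(1,x)\ge(1+x)/2$, we get $x\ge\Phi(x)/2$. This proves (a). From now on $g=2$.

\emph{Step 2: $N\ge10^4$ and $s\le3$.} It suffices to show $\Gamma\ge1+x$, that is, $p_0(1+x)\ge1$. For $s\le5/6$ this follows from parts (i) and (iii) of Lemma~\ref{lem:trans}. For $5/6\le s\le3/2$, parts (i) and (ii) give
\[
\lambda x\ge e^{-2s}-1+s\ge e^{-5/3}-1/6>0.02,
\]
so $x>0.02K/s>66>e^{2s}$. For $3/2\le s\le3$, part (i) gives $x\ge K(1-1/s)>1666>e^{2s}$. In both ranges, part (ii) yields $p_0x\ge1$.

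\emph{Step 3: averages over ticks.} The remaining cases need a stronger bound than Lemma~\ref{lem:trans}. It will come from the fact that the user with the largest age need not hold the freshest packet.

We may assume that the scheduler always selects some user, and a backlogged one if there is any. To arrange this, simulate the original scheduler and deviate only when its choice has nothing to send. No age increases. Below, $k$ denotes the currently selected user.

Let $\tau_1<\tau_2<\cdots$ be the ticks, let $\tau_0=0$, and let $\sigma$ be the first tick after $T$. For a nonnegative predictable process $Z$ define
\[
\av Z=\frac1T\,\E\int_0^\sigma Z(t)\,dt=\frac1T\,\E\sum_{n:\,\tau_{n-1}\le T}Z(\tau_n),
\]
where ages at a tick are read just before it. Assume $J<\infty$ and let $T\to\infty$ along a sequence attaining \eqref{eq:J}. Since $\int_0^T\Delta_j\ge\Delta_j(T)^2/2$, we have $\E\Delta_j(T)=O(\sqrt T)$. Thus $\av{\sum_j\Delta_j}\to J$. The functionals used below are bounded by multiples of $\sum_j\Delta_j$, so by Dynkin's formula their average drifts are $o(1)$.

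We use two further facts.
\begin{enumerate}
\item[(F1)] Put $\theta=\tau_n-\tau_{n-1}$. At $\tau_n$ all $\Delta_j\ge\theta$. Given the past up to $\tau_{n-1}$, the variables $\theta$ and $\min(A_j,\theta)$ are jointly distributed as $E_0$ and $\min(E_j,E_0)$. Here $E_0,\dots,E_N$ are independent exponentials of rates $1,\lambda,\dots,\lambda$.
\item[(F2)] Call a packet \emph{visible} if a tick occurs before the next arrival of its user. Only visible packets can be delivered. Each user generates them at mean rate $a=\lambda/(1+\lambda)$, and the visibility of a packet is independent of the arrivals before it.
\end{enumerate}

\emph{Step 4: $N\ge10^4$ and $s\ge3$.} Now $N\lambda>6$. The functional $\sum_{i\le j}\min(\Delta_i,\Delta_j)$ grows at rate $N(N+1)/2$. At a tick it drops by
\[
\sum_j\big[\min(\Delta_k,\Delta_j)-\min(A_k,\Delta_j)\big]=\sum_j\Delta_j-X,\qquad X=\sum_j\big[(\Delta_j-\Delta_k)^++\min(A_k,\Delta_j)\big].
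\]
Hence $J=N(N+1)/2+\lim\av X$.

Set $r=\lfloor N/10\rfloor$ and $\gamma=7.5/\lambda$. Call a packet with time stamp $u$ \emph{crowded} if $u\le\gamma$, or if the distances from $u$ to the $r$ preceding arrivals in the network sum to at most $\gamma$. This sum has the form $\sum_{i=1}^ri\zeta_i$, with independent exponential gaps $\zeta_i$ of rate $N\lambda$. Bounding their joint density by $(N\lambda)^r$, a packet with $u>\gamma$ is crowded with probability at most
\[
\frac{(N\lambda\gamma)^r}{(r!)^2}\le\Big(\frac{7.5e^2N}{r^2}\Big)^r\le0.6^r .
\]
By (F2), the expected number of crowded visible packets up to time $T$ is at most $0.6^rNT+O(1)$.

Consider the tick $\tau_n$. Let $\mathcal R$ consist of the $r$ users with the largest ages just after $\tau_{n-1}$, with ties broken by index, and put $\Xi=N\min(\theta,\min_{j\in\mathcal R}A_j)$. If $k\in\mathcal R$ or $A_k\ge\theta$, then $X\ge N\min(A_k,\theta)\ge\Xi$. Otherwise this tick replaces the monitor's packet of user $k$, and $X\ge\sum_{j\in\mathcal R}(U_k-U_j)$. This exceeds $\gamma$ unless the replaced packet is crowded. Each packet is replaced at most once, so
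\[
\av X\ge\av{\min(\gamma,\Xi)}-0.6^rN\gamma-o(1).
\]
By (F1), $\Xi$ is conditionally exponential with mean $N/(1+r\lambda)\ge3.75/\lambda$. Therefore
\[
\lambda\lim\av X\ge3.75(1-e^{-2})-7.5N\cdot0.6^r>3,\qquad\text{so}\qquad\frac JN\ge\frac{N+1}2+\frac3{N\lambda}.
\]

For NOMA, write the upper bound $1/\lambda+1+y$ as $V=(N+1)/2+\varepsilon$. Then \eqref{eq:fix} reads $y\le K-K/(\lambda V)$, that is, $\lambda\varepsilon\le(1+\varepsilon)/V$. If $\varepsilon>0$, then $V>N/2$, and so $\varepsilon\le2/(N\lambda-2)\le3/(N\lambda)$. In either case $V\le J/N$.

\emph{Step 5: $N=2$.} Let $j$ denote the user that is not selected. Put $I_i=(A_i,\Delta_i]$ and
\[
C=|I_1\cap I_2|,\qquad B_1=|I_1\cap[0,A_2]|,\qquad H_1=|I_1\cap(\Delta_2,\infty)|,
\]
with $B_2,H_2$ defined symmetrically. The sum $\Delta_1+\Delta_2$ grows at rate $2$ and drops by $|I_k|$ at a tick. The minimum of the two ages grows at rate $1$ and drops by $C+B_k$. The overlap $C$ increases by $B_1$ at an arrival of user 2 and by $B_2$ at an arrival of user 1, and a tick resets it to zero. Up to $o(1)$, therefore,
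\[
\av{|I_k|}=2,\qquad\av{C+B_k}=1,\qquad\av C=\lambda\av{B_k+B_j}.
\]
These give $\av C=a(1+\av{B_j})+o(1)$. Since $|I_j|=C+B_j+H_j$ and $\av{A_i}\to1/\lambda$,
\begin{equation}
J=\frac2\lambda+2+a+\lim\av W,\qquad W=(1+a)B_j+H_j. \label{eq:W}
\end{equation}

Just after $\tau_{n-1}$, label the users so that $d=\Delta_2-\Delta_1\ge0$. By (F1), the event $A_1<A_2<\theta$ at $\tau_n$ has conditional probability $\eta=a\lambda/(1+2\lambda)$. Given this event, $(1+a)(A_2-A_1)$ is exponential with mean $b=(1+a)/(1+\lambda)$. On the event, selecting user 1 gives $H_2=d$, and selecting user 2 gives $B_1=A_2-A_1$. Whichever is selected, $W\ge\min\{d,(1+a)(A_2-A_1)\}$. Hence
\begin{equation}
\av W\ge\eta\int_0^\infty\av{\mathbf 1\{d>v\}}\,e^{-v/b}\,dv. \label{eq:Wd}
\end{equation}

It remains to show that $d$ is not often small. With conditional probability $2\lambda/(1+2\lambda)$, a packet arrives in $(\tau_{n-1},\tau_n)$. The pair of packets held by the monitor then changes at $\tau_n$ and never recurs. A held pair with $d\le v$ consists of a visible packet and a packet of the other user generated at most $v$ earlier. By (F2), the expected number of such pairs up to time $T$ is at most $2a\lambda vT+O(1)$, where the last term covers the initial packets. Thus $\limsup\av{\mathbf 1\{d\le v\}}\le cv$ with $c=a(1+2\lambda)$.

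Apply Fatou's lemma to \eqref{eq:Wd}, and then use $1-e^{-u}\le2u/(2+u)$ for $u\ge0$:
\begin{equation}
\lim\av W\ge\eta b\big[1-bc(1-e^{-1/(bc)})\big]\ge\frac{\eta b}{1+2bc}=\frac{\lambda^2}{1+5\lambda+11\lambda^2+9\lambda^3}. \label{eq:extra}
\end{equation}
For NOMA, use \eqref{eq:two} with $m_1=m_2=1$ and $P\le p=(2\lambda+3\lambda^2)/(2+4\lambda+3\lambda^2)$:
\[
\DN_1+\DN_2\le\frac2\lambda+2+a+\frac{p-a}{2+\lambda}=\frac2\lambda+2+a+\frac{\lambda^2}{4+14\lambda+20\lambda^2+13\lambda^3+3\lambda^4}.
\]
This denominator exceeds the one in \eqref{eq:extra} coefficient by coefficient. By \eqref{eq:W}, the total NOMA age is less than $J$.
\end{IEEEproof}

\section{Numerical Results}
The first example of \cite{maatouk} has $\mu_1=1$ and $\mu_2=2$. NOMA with rates $(0.6,1.2)$ loses there in saturation, although its sum rate is $1.8$. The threshold of Theorem~\ref{th:main}(b) is $6/7$, which user 1 misses. The rates $(6/7,6/7)$ have the smaller sum $12/7$, yet with them NOMA is never worse for either user. The division of the sum rate therefore matters as well as its size.

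Next take two users with $\lambda=\mu=1$ at the threshold $\mu'_1=\mu'_2=2/3$. Theorem~\ref{th:noma} places the NOMA age per user between $2.250$ and $2.278$. Solving \eqref{eq:omega} gives $P=277/513$, and \eqref{eq:two} gives the age $2.257$.\footnote{The linear system in \cite[Theorem 2]{maatouk} gives the same value once its entries $(1,1)$ and $(5,5)$ are read as $\lambda_1+\lambda_2$ and $\lambda_1+\mu'_1+\mu'_2$, in agreement with its transition table.} By \eqref{eq:W} and \eqref{eq:extra}, every causal OMA scheduler has age per user at least $2.269$. Conventional OMA has age $2.433$ by \eqref{eq:omaexact}, which agrees with the closed form of \cite[Theorem 2]{moltafet}.

\section{Conclusion}
We determined exactly when NOMA is no worse than conventional OMA for every user at every load, both for two arbitrary users and for any number of users with a common interference-free rate. In these cases it is enough to test the saturated subnetworks. For identical users, the resulting gain $2n/(n+1)$ also suffices against every causal scheduler when $N=2$ or $N\ge10^4$. We expect this to hold for $3\le N<10^4$ too, but in that range we have proved it only with the larger gain $4n/(n+3)$. For three or more users with unequal service rates, we have shown only that the condition $\mu_k(S)\ge1/R(S)$ is necessary.

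\end{document}
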